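# A NONLINEAR GAUGE BRINGS POSITIVE RANDOM FEATURES WITHIN $2^d$ OF OPTIMAL ON CONVEX KEY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive random features (PRF) replace the growing cache of softmax attention by a state of fixed size. Current constructions adapt to a model through a sampling law and a linear change of coordinates, the gauge. We ask how close features fixed offline can come to the best possible approximation. We answer for a head of dimension $d$ whose queries range over an arbitrary compact set and whose keys range over a convex body. The answer is governed by the head's *capacity*, the supremum of the traces of its attention matrices. We construct a nonlinear gauge under which one nonnegative, exactly unbiased feature has relative variance below $2^d$ times the capacity. Conversely, any feature map with constant relative error on all pairs needs a number of features proportional to the capacity, and any data structure serving contexts of every length needs that many bits. For query sets of positive volume, in fixed dimension and at low temperature, a gauge built from optimal transport attains the exact leading constant of the minimax relative variance. Both ingredients are needed. For queries on a rotary torus, every linear gauge requires the square of our feature count, up to factors depending on $d$. If neither set is convex, uniformly accurate nonnegative features can require nearly the square of the capacity. Our bounds count features, not the time to evaluate them.

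## 1 INTRODUCTION

Linear attention approximates the kernel $\kappa(q,k)=e^{q^\top k}$ by a sum of $m$ products of a query feature and a key feature. A whole context is then summarized by $m$ running sums. Positive random features make the approximation unbiased and keep the attention weights nonnegative (Choromanski et al., 2021). On pretrained models they need a very large $m$.

**Adapting Gaussian features.** FAVOR++ and FAVOR# optimize the parameters of Gaussian features (Likhosherstov et al., 2022; 2023). GMProp (Anonymous, 2026) learns two objects offline: an importance-sampling proposal, and an *input gauge* $(q,k)\mapsto(Aq,A^{-\top}k)$. Its proposal must cover the *pair sums* $Aq+A^{-\top}k$, and its gauge makes them easier to cover. The gauge helps in every reported comparison, but the error still falls slowly with $m$. This leaves open whether the cost comes from the head itself or from the design: positivity, unbiasedness, Gaussian features, or fixing the features before the context is seen.

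**The cost of the head itself.** The trace of an attention matrix counts, softly, how many queries retrieve their own key. We call its supremum over queries in $X$ and keys in $Y$ the capacity $\operatorname{Cap}(X,Y)$. It bounds every method from below (Theorem 2). The question is whether one fixed feature map can match it for all contexts at once.

**A nonlinear gauge.** A PRF draw can be read as the key plus noise that the query has tilted. The linear gauge only chooses the covariance of Gaussian noise. We let the noise have a general density $e^{-U}$ and obtain $U$ from a fixed-point equation. This gives four results.

- For every compact $X$ and convex body $Y$, one unbiased nonnegative feature never exceeds $2^d\operatorname{Cap}(X,Y)$ times the kernel. This holds at every temperature, with no regularity of $X$ (Theorem 1).
- If $X$ also has positive volume, a nonlinear gauge is asymptotically minimax for relative variance at low temperature, among all real or complex unbiased features. The factor $2^d$ in the bound above is sharp (Theorem 3).
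- On a rotary head at inverse temperature $\beta$, in fixed dimension, a closed-form $U$ needs $O(\beta^{d/4})$ features. Every linear gauge, with every proposal, needs $\Omega(\beta^{d/2})$ (Theorem 4).
- Convexity cannot be dropped from both sets (Theorem 5).

For convex key sets, then, positivity, unbiasedness and offline fitting together cost a factor that depends only on $d$, while the restriction to Gaussian noise can cost a square. These are worst-case statements about one head. We report no experiments, and at $d=64$ the factor $2^d$ is too large to give a practical feature count.

## 2 PRELIMINARIES

**Softmax attention.** Queries lie in $X$ and keys in $Y$, both nonempty compact subsets of $\mathbb R^d$. A *convex body* is a compact convex set with nonempty interior, and $|Y|$ denotes volume. Tokens $(q_i,k_i)_{i\le L}$ with weights $w_j>0$ have the attention matrix

$$W_{ij}=\frac{w_j\,\kappa(q_i,k_j)}{\sum_l w_l\,\kappa(q_i,k_l)}. \tag{1}$$

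The output is $y_i=\sum_jW_{ij}v_j$ for values $v_j\in\mathbb R^{d_v}$. Integer weights describe repeated tokens. There is no mask, since a row represents a query issued after the context has been read. Inverse temperature $\beta$ replaces $X$ by $\beta X$. We write

$$\Delta=\max\{(q-q')^\top(k-k'):\ q,q'\in X,\ k,k'\in Y\}.$$

**Capacity.** Define

$$\operatorname{Cap}(X,Y)=\sup\operatorname{tr}W, \tag{2}$$

over all lengths, tokens and weights. Rational weights can be produced by repetition, so unweighted attention gives the same supremum. Capacity is finite and symmetric in $X$ and $Y$ (Lemma 1).

**Feature maps.** An estimator with $m$ features is $\hat\kappa(q,k)=\sum_{s\le m}f_s(q)g_s(k)$. The functions may be complex, and may be random with any joint law. We assume joint measurability. The estimator is *positive* if all $f_s,g_s\ge0$, and *unbiased* if $\mathbb E\hat\kappa=\kappa$ on $X\times Y$. Its *ratio* is $h=\hat\kappa/\kappa$, and the *relative variance* of an unbiased estimator is $\mathbb E|h-1|^2$.

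The ratio controls attention at every context length. If $\widehat W$ is equation 1 with a positive $\hat\kappa$ in place of $\kappa$, then

$$\|\widehat W_i-W_i\|_1\le2\sum_jW_{ij}\,|h(q_i,k_j)-1|. \tag{3}$$

Indeed, the sum is the distance from $W_i$ to the vector $(W_{ij}h(q_i,k_j))_j$, and normalizing that vector moves it by at most the same amount. A zero row may be replaced by any probability vector.

**Linear gauges.** PRF with an invertible gauge $A$ and a proposal density $r>0$ has ratio

$$h(q,k)=\frac1m\sum_{s=1}^m\frac{\mathcal N(\omega_s\mid Aq+A^{-\top}k,\ I_d)}{r(\omega_s)}. \tag{4}$$

We allow any coupling of the draws whose marginal laws average to $r$. This class contains FAVOR+, GMProp, and FAVOR++ and FAVOR# with any fixed parameters.

## 3 METHOD

### 3.1 THE ESTIMATOR

Take a *potential* $U:\mathbb R^d\to(-\infty,\infty]$ for which $\Lambda(q)=\log\int e^{q^\top z-U(z)}\,dz$ is finite. Tilting the noise by a query gives the density

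$$\mu_q(z)=e^{q^\top z-U(z)-\Lambda(q)}.$$

For a draw $\omega\sim r$, define

$$f_\omega(q)=e^{\omega^\top q-\Lambda(q)},\qquad g_\omega(k)=\frac{e^{-U(\omega-k)}}{r(\omega)}. \tag{5}$$

The ratio of this single feature is

$$h_\omega(q,k)=\frac{f_\omega(q)g_\omega(k)}{\kappa(q,k)}=\frac{\mu_q(\omega-k)}{r(\omega)}. \tag{6}$$

Its mean is one whenever $r>0$ wherever $\mu_q(\cdot-k)>0$. We average $m$ independent draws. The result is positive and unbiased, whatever $U$ is.

The choice $U(z)=\frac12\|A^{-\top}z\|^2$ recovers equation 4 after a linear change of $\omega$. In general the pair sum becomes $\nabla\Lambda(q)+k$, and the shape of the bump around it varies with the query. We call $\nabla\Lambda$ the *nonlinear gauge*.

### 3.2 THE NONLINEAR GAUGE

Let $Y$ be a convex body. We confine the noise to $Y$. A key plus noise then lies in $Y+Y=2Y$, so we take $r$ uniform on $2Y$. Only the potential remains to be fitted.

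For a continuous $u:X\to\mathbb R$, set

$$U_u(z)=\max_{q\in X}\big(q^\top z-u(q)\big),\qquad(\mathcal Tu)(q)=\log\frac1{|Y|}\int_Ye^{q^\top z-U_u(z)}\,dz. \tag{7}$$

The potential is $U_u$ on $Y$ and $+\infty$ elsewhere. We call $u$ *balanced* if $u-\mathcal Tu$ is constant.

**Theorem 1** (Features from capacity, proved in Appendix A.2). *Let $X\subset\mathbb R^d$ be compact and $Y\subset\mathbb R^d$ a convex body. A balanced $u$ exists, and its positive unbiased estimator has the following properties.*

*(a) For every draw $\omega$ and all $(q,k)\in X\times Y$,*

$$0\le h_\omega(q,k)\le2^d\operatorname{Cap}(X,Y). \tag{8}$$

*With $m$ draws, the relative variance is therefore at most $2^d\operatorname{Cap}(X,Y)/m$. Every attention row, at every context length, satisfies*

$$\mathbb E\|\widehat W_i-W_i\|_1\le2\sqrt{2^d\operatorname{Cap}(X,Y)/m}.$$

*(b) There is an absolute constant $c$ such that, for $\varepsilon,\delta\in(0,1)$ and*

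$$m\ge c\,\varepsilon^{-2}\,2^d\operatorname{Cap}(X,Y)\Big(d\log\frac{1+d+\Delta}{\varepsilon}+\log\frac1\delta\Big),$$

*with probability at least $1-\delta$ the bound $|h-1|\le\varepsilon$ holds on all of $X\times Y$.*

Exchanging the roles of the two sets gives the same bounds when $X$ is a convex body and $Y$ is any compact set.

**Why it works.** Balance makes the envelope $\max_q\mu_q(z)$ flat on $Y$, and its height can be read in two ways. Multiplied by $|2Y|$, it bounds equation 6. Multiplied by $|Y|$, it is the trace of attention in a context whose keys are distributed like the noise. The same potential thus supplies both the features and a context showing that they are nearly necessary. The gap between the two readings is $|2Y|/|Y|=2^d$.

**Fitting.** Algorithm 1 finds an almost balanced $u$ by iterating a contraction, so it has no spurious local optima. With exact integrals, its output satisfies equation 8 up to a factor $e^{3\eta}$ (Appendix A.2). For finite $X$, a step consists of one log-concave integral per query, a problem with randomized polynomial-time approximation algorithms (Lovász & Vempala, 2006).

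> **Algorithm 1** Fitting the nonlinear gauge.
>
> **Require:** $X$; a convex body $Y$, translated to contain $0$; a tolerance $\eta>0$
>
> 1. Set $u\leftarrow0$ and $\gamma\leftarrow\Delta/(\Delta+\eta)$.
> 2. Repeat $\lceil(1+\Delta/\eta)\log(1+\Delta/\eta)\rceil$ times: $u\leftarrow\gamma\,\mathcal Tu$.
> 3. Return $U_u$ restricted to $Y$.

### 3.3 WHY CAPACITY IS THE RIGHT BENCHMARK

**Theorem 2** (Lower bounds, proved in Appendix A.3). *Let $X$ and $Y$ be compact.*

*(a) Every unbiased estimator with $m$ real or complex features satisfies*

$$\sup_{X\times Y}\mathbb E|h|^2\ge\operatorname{Cap}(2X,Y)/m.$$

*(b) Every positive unbiased estimator with $m$ features satisfies*

$$\inf_{X\times Y}\mathbb E\sqrt h\le\sqrt{m/\operatorname{Cap}(X,Y)}.$$

*(c) Every deterministic real feature map with $|h-1|\le\varepsilon<1$ on $X\times Y$ has $m\ge\frac{1-\varepsilon}{1+\varepsilon}\operatorname{Cap}(X,Y)$.*

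*(d) Suppose a randomized data structure stores any context, of any length, with keys in $Y$ and values in $\{\pm1\}^{d_v}$, in $S$ bits. Suppose that for each query in $X$, each output coordinate has error below $1/2$ with probability at least $2/3$. Then $S\ge d_v\operatorname{Cap}(X,Y)/200$.*

For convex $Y$ we have $\operatorname{Cap}(2X,Y)=\operatorname{Cap}(X,2Y)\ge\operatorname{Cap}(X,Y)$, because $2Y$ contains a translate of $Y$. By Jensen's inequality, part (b) forces a worst-case log-kernel mean squared error of at least $\log^2(\operatorname{Cap}/m)$ when $m\le\operatorname{Cap}$. Part (c) covers learned and signed features. Part (d) covers recurrent states and compressed caches, but its hard contexts can be exponentially long.

### 3.4 THE EXACT CONSTANTS

Over all unbiased estimators with one real or complex feature, let

$$\mathsf S(X,Y)=\inf\ \sup_{q,k}\mathbb E|h_\omega(q,k)|^2,\qquad\mathsf B(X,Y)=\inf\ \sup_{\omega,q,k}|h_\omega(q,k)|.$$

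**Theorem 3** (The minimax features, proved in Appendix A.4). *Fix $d$, a compact $X$ with $|X|>0$, and a convex body $Y$. Put $N_\beta=(\beta/2\pi)^{d/2}\sqrt{|X||Y|}$. As $\beta\to\infty$,*

$$\operatorname{Cap}(\beta X,Y)\sim N_\beta,\qquad\mathsf S(\beta X,Y)\sim2^{d/2}N_\beta,\qquad\mathsf B(\beta X,Y)\sim2^dN_\beta. \tag{9}$$

*The last two are attained asymptotically by the positive features of equation 5, with $r$ uniform on $2Y$. Their potential is $\beta$ times the Legendre transform of a smoothed optimal transport potential from a small neighbourhood of $X$ to $Y$.*

The constant in equation 8 is therefore sharp for every such pair of sets. Together with Theorem 2(a), the theorem also shows that for $m=o(N_\beta)$ the minimax relative variance is $(1+o(1))\,2^{d/2}N_\beta/m$. In this regime neither signed features nor coupled draws improve the leading term.

## 4 COMPARISONS

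### 4.1 ROTARY HEADS

Rotary position embeddings turn each two-dimensional block of a query by an angle that depends on its position (Su et al., 2024). All copies of one query lie on a torus. Let $d=2p$, denote the blocks by superscripts, and for radii $\beta_b>0$ take

$$X=\{q:\|q^{(b)}\|=\beta_b\text{ for all }b\},\qquad Y=\{k:\|k^{(b)}\|\le1\text{ for all }b\}.$$

**Theorem 4** (A linear gauge loses a square, proved in Appendix A.5). *On these sets:*

*(a) The function $u=0$ is balanced, its potential is $U(z)=\sum_b\beta_b\|z^{(b)}\|$ on $Y$, and*

$$h_\omega\le\prod_b4\sqrt{2\pi(1+\beta_b)}.$$

*(b) For every $A$, $r$ and coupling, the estimator of equation 4 satisfies*

$$\inf_{X\times Y}\mathbb E\sqrt h\le\Big(m\prod_b\frac4{\beta_b}\Big)^{1/2}.$$

By Markov's inequality, a linear gauge needs $m\ge\frac18\prod_b(\beta_b/4)$ merely to reach half of the kernel with probability $1/2$ at every pair.

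### 4.2 LOW-DIMENSIONAL QUERIES

**Corollary 1** (proved in Appendix A.5). *Fix a compact $C^2$ submanifold $X\subset\mathbb R^d$ of dimension $a$, without boundary, and a convex body $Y$. Then $\operatorname{Cap}(\beta X,Y)=\Theta(\beta^{a/2})$ as $\beta\to\infty$. Hence $\Theta(\beta^{a/2})$ positive unbiased features are necessary and sufficient for constant relative variance at every pair.*

The exponent depends only on the dimension of the queries, although the keys fill a region of full dimension.

### 4.3 KEY SETS THAT ARE NOT CONVEX

**Theorem 5** (Convexity cannot be dropped, proved in Appendix A.6). *For every $\varepsilon>0$ there is a dimension $d$ with the following property. For arbitrarily large $N$, there are sets $X,Y\subset\mathbb R^d$ of at most $N^2$ points each, with $\operatorname{Cap}(X,Y)\le N$, on which every deterministic positive feature map with $1/2\le h\le2$ has at least $N^{2-\varepsilon}$ features.*

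So equation 8 fails for general sets, with any function of $d$ in place of $2^d$. Otherwise $O_d(N\log N)$ draws and a union bound would contradict the theorem.

### 4.4 COST

The state holds $m(d_v+1)$ numbers. For constant accuracy and values in $[-1,1]^{d_v}$, a feature can be stored by rounding its mean value and the logarithm of its total weight. This takes $O(d_v+\log(2+\max|q^\top k|+\log L))$ bits per feature, which is the quantity to compare with Theorem 2(d).

Query features cost $O(md)$, since $\Lambda(q)$ cancels in the normalization. A key needs $m$ evaluations of $U$. On the rotary head each costs $O(d)$, as for ordinary PRF. For a set $X$ of $n$ captured queries each costs $O(nd)$ plus a membership test in $Y$. We give no time bound for general $X$.

At a given pair the estimate is zero with probability at most $\exp(-m/(2^d\operatorname{Cap}))$. This is why our upper bounds concern the ratio and not its logarithm.

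## 5 RELATED WORK

**Random-feature attention.** GMProp supplied the gauge and the pair-sum picture from which we started. Asymmetric linear maps also occur in FAVOR# (Likhosherstov et al., 2023). Sernau et al. (2024) and Farzam et al. (2026) find the variance-optimal proposal for a given representation. Scetbon & Cuturi (2020) use positive Gaussian features with a bounded ratio to the kernel. Theorem 1 changes the representation itself and compares it with every feature map on the same sets.

**Lower bounds.** Otsuka et al. (2026) determine the order of the minimax absolute mean squared error on Euclidean balls. Theorem 2(a) is their nuclear-norm argument after a diagonal rescaling. Schlag et al. (2021) and Rux et al. (2026) bound retrieval capacity by feature dimension, the idea behind Theorem 2(c). Theorem 1 is a converse to bounds of that kind. Theorem 2(d) follows the communication arguments used for attention memory (Arora et al., 2024; Chen et al., 2026).

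**Approximations chosen after the context.** Sui et al. (2026) bound the approximation rank of a given attention matrix, with exponent $d/2$ on balls and $(d-1)/2$ on spheres. Attention coresets also depend on the keys (Liberty et al., 2026). Equation 2 is the worst-case *total sensitivity* of Langberg & Schulman (2010), so sampling $O(\operatorname{Cap})$ tokens from a known context answers a given query to constant accuracy. Our features are fixed before the context is known.

**Tools.** Equation 5 is exponential tilting. The integral of $\max_q\mu_q$ is the Shtarkov sum (Shtarkov, 1987), and we balance it by the vanishing-discount method of nonlinear Perron–Frobenius theory (see Gaubert & Gunawardena, 2004). The lower bound in Theorem 3 is a continuous fooling-set argument. Its test set was suggested by the volume-maximizing property of optimal transport graphs (Kim et al., 2010).

## 6 CONCLUSION

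For convex key sets, the number of features a softmax head needs for constant relative variance is its capacity, up to a factor $O(2^d)$. Fixed, positive, unbiased features attain this with a uniform proposal, once the shape of the noise is fitted. We do not know whether biased features can avoid the exponential factor, or whether the exponent two in Theorem 5 is the worst possible. Finding cheap potentials for pretrained heads is also open.

## A PROOFS

### A.1 CAPACITY

**Lemma 1.** *(i) Capacity is symmetric in $X$ and $Y$, and unchanged by translating either set.*

*(ii) If $(q_i-q_j)^\top(k_i-k_j)\le t$ for all $i,j$ in a set $I$ of tokens, then $\sum_{i\in I}W_{ii}\le e^{t/2}$. In particular $1\le\operatorname{Cap}\le e^{\Delta/2}$.*

*Proof.* (i) A translation multiplies the kernel by row factors, which cancel, and column factors, which the weights absorb. By Cauchy–Schwarz and its equality case,

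$$\operatorname{tr}W=\max_{a_i>0}\frac{\big(\sum_i\sqrt{a_iw_i\,\kappa(q_i,k_i)}\big)^2}{\sum_{i,j}a_iw_j\,\kappa(q_i,k_j)}.$$

The supremum of this expression over $w$ treats queries and keys alike.

(ii) For $i,j\in I$ we have $W_{ii}W_{jj}=W_{ij}W_{ji}\,e^{(q_i-q_j)^\top(k_i-k_j)}\le e^tW_{ij}W_{ji}$. Hence

$$W_{ii}W_{jj}\le e^{t/2}\sqrt{W_{ii}W_{ij}\cdot W_{jj}W_{ji}}\le\tfrac12e^{t/2}\,(W_{ii}W_{ij}+W_{jj}W_{ji}).$$

Rows of $W$ sum to one, so summing over $i,j\in I$ gives $(\sum_IW_{ii})^2\le e^{t/2}\sum_IW_{ii}$. A single token has trace one. □

### A.2 FEATURES FROM CAPACITY

Translating $Y$ changes $u$ by a linear function and merely translates the ratios. We therefore put the centroid of $Y$ at $0$. Write

$$F_u=u-\mathcal Tu,\qquad G(q,z)=u(q)+U_u(z)-q^\top z.$$

By equation 7, $G\ge0$ on $X\times\mathbb R^d$, and for each $z$ some $q\in X$ has $G(q,z)=0$. Moreover,

$$\mu_q(z)=\frac{e^{F_u(q)-G(q,z)}}{|Y|}\,\mathbf 1_Y(z),\qquad h_\omega(q,k)=2^de^{F_u(q)-G(q,\omega-k)}\,\mathbf 1_Y(\omega-k). \tag{10}$$

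**Lemma 2** (A two-sided certificate). *For every continuous $u$, we have $h_\omega\le2^de^{\max F_u}$ and $\operatorname{Cap}(X,Y)\ge e^{\min F_u}$.*

*Proof.* The first bound follows from equation 10 and $G\ge0$.

For the second, partition $Y$, up to a null set, into finitely many cells $Y_j$ of positive volume and diameter at most $\delta$. Choose $k_j\in Y_j$, a query $q_j$ with $G(q_j,k_j)=0$, and the weight $w_j=|Y_j|e^{-U_u(k_j)}$. The function $z\mapsto q^\top z-U_u(z)$ is Lipschitz, uniformly in $q\in X$. So, uniformly in $q$,

$$\sum_jw_j\,\kappa(q,k_j)=e^{O(\delta)}\,|Y|\,e^{\mathcal Tu(q)}.$$

Since $w_j\kappa(q_j,k_j)=|Y_j|e^{u(q_j)}$, we get $W_{jj}=e^{O(\delta)}e^{F_u(q_j)}|Y_j|/|Y|$. Sum over $j$ and let $\delta\to0$. □

**Lemma 3** (Balancing). *A balanced $u$ exists. The output of Algorithm 1 satisfies $\max F_u-\min F_u\le3\eta$.*

*Proof.* The map $\mathcal T$ preserves order and satisfies $\mathcal T(u+c)=\mathcal Tu+c$ for constants $c$. It is therefore nonexpansive in the supremum norm. With $\|q\|_*=\max_{z\in Y}|q^\top z|$, it also satisfies

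$$|\mathcal Tu(q)-\mathcal Tu(q')|\le\|q-q'\|_*\le\Delta. \tag{11}$$

For $\gamma\in(0,1)$, the contraction $\gamma\mathcal T$ has a fixed point $u_\gamma$. The function $F_{u_\gamma}=-(1-\gamma)\mathcal Tu_\gamma$ has oscillation at most $(1-\gamma)\Delta$. By equation 11, the functions $u_\gamma-\min u_\gamma$ are uniformly bounded and equicontinuous. Arzelà–Ascoli gives a uniform limit $u$ along a sequence $\gamma\to1$. The map $u\mapsto F_u$ is continuous and ignores additive constants, so $F_u$ is constant.

In Algorithm 1, $\|\mathcal T0\|_\infty\le\Delta$. After the stated number $t$ of steps, $\|u-\gamma\mathcal Tu\|_\infty\le\gamma^t\Delta\le\eta$. Thus $F_u=(u-\gamma\mathcal Tu)-(1-\gamma)\mathcal Tu$ has oscillation at most $2\eta+(1-\gamma)\Delta\le3\eta$. □

*Proof of Theorem 1(a).* Take a balanced $u$ with $F_u\equiv F$, and put $B=2^de^F$. Lemma 2 gives $h_\omega\le B\le2^d\operatorname{Cap}(X,Y)$. Since $k+Y\subset2Y$ for $k\in Y$, we have $\mathbb Eh_\omega=1$, and so $\mathbb Eh_\omega^2\le B$. Independence gives the variance bound. Equation 3 and Cauchy–Schwarz give the row bound. The guarantee for Algorithm 1 follows from Lemmas 2 and 3 in the same way. □

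*Proof of Theorem 1(b).* Let $K=Y\cap(-Y)$. A convex body with centroid $0$ satisfies $-Y\subset dY$, so $Y\subset dK$. Set $\xi=\varepsilon/(20(1+d+\Delta))$. By volume comparison, $X$ has a $\xi$-net in $\|\cdot\|_*$ of size at most $(1+2\Delta/\xi)^d$. Likewise, $Y$ has a $\xi$-net of size at most $(1+2d/\xi)^d$ in the norm with unit ball $K$.

For a pair $(q_0,k_0)$ of net points, define

$$h^\pm_\omega=B\,e^{-G(q_0,\omega-k_0)}\,\mathbf 1_{(1\pm\xi)Y}(\omega-k_0)\ \in[0,B].$$

Let $\|q-q_0\|_*\le\xi$ and $k-k_0\in\xi K$. Convexity gives

$$\omega-k_0\in(1-\xi)Y\ \Longrightarrow\ \omega-k\in Y\ \Longrightarrow\ \omega-k_0\in(1+\xi)Y.$$

For $z\in Y$, equation 11 gives $|G(q,z)-G(q_0,z)|\le2\xi$. The function $G(q_0,\cdot)$ is a maximum of affine functions with slopes in $X-q_0$. It therefore changes by at most $\Delta\xi$ under a displacement in $\pm\xi Y$. Consequently,

$$e^{-(2+\Delta)\xi}\,h^-_\omega\le h_\omega(q,k)\le e^{(2+\Delta)\xi}\,h^+_\omega.$$

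Substituting $\omega-k_0=(1\pm\xi)z$ with $z\in Y$, and using the same displacement bound, gives

$$\mathbb Eh^+_\omega\le e^{(d+\Delta)\xi},\qquad\mathbb Eh^-_\omega\ge e^{-(2d+\Delta)\xi}.$$

Both variables have variance at most $2B$. By Bernstein's inequality, each empirical mean is within $\varepsilon/2$ of its expectation, except with probability $2e^{-c'm\varepsilon^2/B}$ for an absolute $c'>0$. For the stated $m$, a union bound makes this hold at all net pairs with probability at least $1-\delta$. On that event, at every pair,

$$1-\varepsilon\le e^{-\varepsilon/10}-\varepsilon/2\le h\le e^{\varepsilon/10}(1+\varepsilon/2)\le1+\varepsilon.\qquad\square$$

### A.3 LOWER BOUNDS

*Proof of Theorem 2.* In each part we fix an attention matrix $W$, write $t=\operatorname{tr}W$, and take the supremum over $W$ at the end.

(a) Let $W$ have queries $2q_i$ with $q_i\in X$. The matrix $P_{ij}=\sqrt{W_{ii}W_{ij}}$ is a row and column rescaling of $\kappa(q_i,k_j)$, and $\operatorname{tr}P=\|P\|_F^2=t$. Hence $\widehat P_{ij}=P_{ij}h(q_i,k_j)$ has rank at most $m$ and mean $P$. A matrix of rank at most $m$ satisfies $|\operatorname{tr}\widehat P|^2\le m\|\widehat P\|_F^2$, so

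$$t^2\le\mathbb E|\operatorname{tr}\widehat P|^2\le m\,t\,\sup\mathbb E|h|^2.$$

(b) Write $W_{ij}h(q_i,k_j)=\sum_sa_{si}b_{sj}$ with nonnegative factors. Subadditivity of the square root and two applications of Cauchy–Schwarz give

$$\sum_iW_{ii}\sqrt{h(q_i,k_i)}\le\sum_{s,i}\sqrt{W_{ii}a_{si}b_{si}}\le\sum_s\Big(\sum_iW_{ii}a_{si}\sum_jb_{sj}\Big)^{1/2}\le\Big(m\sum_{i,j}W_{ii}W_{ij}h(q_i,k_j)\Big)^{1/2}.$$

The right side has expectation at most $\sqrt{mt}$. So some $i$ has $\mathbb E\sqrt{h(q_i,k_i)}\le\sqrt{m/t}$.

(c) The matrix $\widehat W$ is row-stochastic and has rank at most $m$. Its eigenvalues lie in the unit disc, so $m\ge\operatorname{tr}\widehat W\ge\frac{1-\varepsilon}{1+\varepsilon}\,t$.

(d) Draw $n=\lceil t/8\rceil$ indices $j_1,\dots,j_n$ independently, with $\Pr(j)=W_{jj}/t$. Give slot $a$ the key $k_{j_a}$ with weight $w_{j_a}/W_{j_aj_a}$. For the query $q_{j_a}$, the attention on the other slots divided by the attention on slot $a$ is

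$$I_a=\sum_{c\ne a}\frac{W_{j_aj_c}}{W_{j_cj_c}},\qquad\mathbb EI_a=\frac{n-1}t\le\frac18.$$

By Markov's inequality, some outcome has at least $n/2\ge t/16$ slots with $I_a\le1/4$. Keep only those. Each receives at least $4/5$ of its own query's attention. Approximating the weights by repetitions leaves at least $3/4$.

Give each slot an independent uniform value in $\{\pm1\}^{d_v}$, shared by its copies. Every output coordinate of a slot's query has the sign of the stored coordinate and magnitude at least $1/2$. The data structure thus recovers each of at least $d_vt/16$ independent bits with probability at least $2/3$. Conditioning on its random seed and applying Fano's inequality, with $H_2$ the binary entropy, gives

$$S\ge\big(1-H_2(1/3)\big)\,d_vt/16\ge d_vt/200.\qquad\square$$

### A.4 THE EXACT CONSTANTS

We use two classical results.

**Optimal transport** (Brenier, 1991; McCann, 1997; Villani, 2003, Theorem 4.8). Let $D$ be bounded and measurable with $|D|>0$, and let $Y$ be a convex body. There is a convex $\psi:\mathbb R^d\to\mathbb R$, with all subgradients in $Y$, whose gradient maps the uniform law on $D$ to that on $Y$. At almost every $x\in D$,

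$$\partial\psi(x+y)=\nabla\psi(x)+H(x)y+o(\|y\|),\qquad H(x)\succ0,\qquad\det H(x)=|Y|/|D|. \tag{12}$$

Here $H$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite matrix measure.

**Prékopa–Leindler** (Villani, 2003, Chapter 6). If nonnegative measurable functions satisfy $\sqrt{f(x)g(y)}\le\ell\big(\frac{x+y}2\big)$ for all $x,y$, then $\sqrt{\int f\int g}\le\int\ell$.

Taking $g(y)=f(-y)$ and $\ell(z)=e^{-2z^\top Qz}$ with $Q\succ0$ gives

$$f(x)f(x')\le e^{-(x-x')^\top Q(x-x')}\ \text{ for all }x,x'\quad\Longrightarrow\quad\int f\le\frac{(\pi/2)^{d/2}}{\sqrt{\det Q}}. \tag{13}$$

*Proof of Theorem 3.*

*Upper bounds.* Let $D$ be the open $\delta$-neighbourhood of $X$. Convolve its potential $\psi$ with a smooth probability density supported in the ball of radius $\delta/2$, and call the result $u$. Then $u$ is smooth and convex, and $\nabla u\in Y$ because $Y$ is convex. Concavity of $\det^{1/d}$ and equation 12 give

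$$\det\nabla^2u(q)\ge|Y|/|D|\qquad(q\in X).$$

The Legendre transform $u^*$ is infinite outside $Y$. By the inverse function theorem it is smooth near the compact set $\nabla u(X)$, with Hessian $\nabla^2u(q)^{-1}$ at $\nabla u(q)$. Put $G(q,z)=u(q)+u^*(z)-q^\top z$. Uniformly in $q\in X$,

$$G(q,\nabla u(q)+y)=\tfrac12\,y^\top\nabla^2u(q)^{-1}y+O(\|y\|^3).$$

By convexity, $G$ is uniformly bounded away from zero outside any small ball $\|y\|\le\rho$. Since $Y$ is bounded, Laplace's method gives, uniformly in $q\in X$ as $t\to\infty$,

$$I_q(t):=\int e^{-tG(q,z)}\,dz=(1+o(1))\,(2\pi/t)^{d/2}\sqrt{\det\nabla^2u(q)}.$$

Now use equation 5 with potential $\beta u^*$ and $r$ uniform on $2Y$. Its ratio is $h_\omega(\beta q,k)=B_q\,e^{-\beta G(q,\omega-k)}$, where

$$B_q=\frac{|2Y|}{I_q(\beta)}\le(1+o(1))\,2^dN_\beta\sqrt{|D|/|X|}.$$

For $\alpha\in\{1/2,2\}$,

$$\mathbb Eh_\omega^\alpha=B_q^{\alpha-1}\,\frac{I_q(\alpha\beta)}{I_q(\beta)}=(1+o(1))\,\alpha^{-d/2}B_q^{\alpha-1}.$$

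Thus $\mathsf B\le\max B_q$ and $\mathsf S\le(1+o(1))\,2^{-d/2}\max B_q$. Theorem 2(b) with $m=1$ gives $\operatorname{Cap}\le(1+o(1))\,2^{-d}\max B_q$. Since $X$ is compact, $|D|\to|X|$ as $\delta\to0$. Letting $\delta\to0$ slowly enough proves the three upper bounds.

*Lower bound on $\mathsf B$.* Now take $D=X$ and $T=\nabla\psi$, and fix $\eta\in(0,1)$. By the theorems of Lusin and Egorov, there is a compact $E\subset X$ with $|E|\ge(1-\eta)|X|$ on which $T$ and $H$ are continuous and equation 12 holds uniformly. Write

$$M(x,x')=(x-x')^\top(Tx-Tx').$$

There is then $\rho>0$ such that, whenever $x,x'\in E$ lie within $\rho$ of a point $x_0\in E$,

$$M(x,x')\ge(1-\eta)\,(x-x')^\top H(x_0)\,(x-x'). \tag{14}$$

Also $M(x,x')>0$ for distinct $x,x'\in E$. Otherwise $\psi$ would be affine on the segment between them, contradicting $H(x)\succ0$. By compactness there is $c>0$ with $M(x,x')\ge c$ whenever $\|x-x'\|\ge\rho$.

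Let an unbiased single feature satisfy $|h_\omega|\le B$, and set

$$f(x)=B^{-1}\,|h_\omega(\beta x,Tx)|\,\mathbf 1_E(x).$$

Unbiasedness gives $\mathbb E\int f\ge|E|/B$. Because the estimator is a product,

$$h_\omega(\beta x,Tx)\,h_\omega(\beta x',Tx')=h_\omega(\beta x,Tx')\,h_\omega(\beta x',Tx)\,e^{-\beta M(x,x')}.$$

Hence $f(x)f(x')\le e^{-\beta M(x,x')}$ on $E\times E$.

If $f\le\beta^{-d}$ everywhere, then $\int f\le|X|\beta^{-d}$. Otherwise choose $x_0$ with $f(x_0)>\beta^{-d}$. Outside the $\rho$-ball around $x_0$ we have $f\le\beta^de^{-c\beta}$. To the restriction of $f$ to that ball, apply equations 13 and 14 with $Q=(1-\eta)\beta H(x_0)$. In both cases, uniformly over features and draws,

$$\int f\le\Big(\frac{\pi}{2(1-\eta)\beta}\Big)^{d/2}\sqrt{\frac{|X|}{|Y|}}+o(\beta^{-d/2}).$$

Therefore $B\ge(1-o(1))(1-\eta)^{1+d/2}\,2^dN_\beta$. Let $\eta\to0$.

*The other lower bounds.* Theorem 1 gives $\operatorname{Cap}\ge2^{-d}\mathsf B\ge(1-o(1))N_\beta$. Theorem 2(a) then gives $\mathsf S\ge(1-o(1))N_{2\beta}$, and $N_{2\beta}=2^{d/2}N_\beta$. □

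### A.5 ROTARY HEADS AND MANIFOLDS

*Proof of Theorem 4.* (a) Equation 7 gives $U_0(z)=\sum_b\beta_b\|z^{(b)}\|$. By rotational symmetry, $\mathcal T0$ is a constant $-F$. Using $\rho(1-\cos\theta)\le\theta^2/2$ for $\rho\le1$,

$$e^{-F}=\prod_b\frac1\pi\int_0^1\!\!\int_{-\pi}^{\pi}e^{-\beta_b\rho(1-\cos\theta)}\rho\,d\theta\,d\rho\ \ge\ \prod_b\frac1{2\pi}\int_{-\pi}^\pi e^{-\beta_b\theta^2/2}\,d\theta.$$

Comparing a square with its inscribed disc shows that the square of the last integral is at least $2\pi(1-e^{-\beta_b})/\beta_b\ge2\pi/(1+\beta_b)$. Hence $e^F\le\prod_b\sqrt{2\pi(1+\beta_b)}$, and Lemma 2 applies.

(b) Let $\Sigma=AX+A^{-\top}Y$ be the set of pair sums. We first show that, for every $A$,

$$|\Sigma|\ge\prod_b2\pi\beta_b. \tag{15}$$

With $P=A^\top A$ we have $|\Sigma|=|PX+Y|/\sqrt{\det P}$. For angles $\theta_1,\dots,\theta_p$, let $n_b$ and $\tau_b$ be the radial and tangential unit vectors of block $b$. Collect them in $d\times p$ matrices $n$ and $\tau$. Consider the map

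$$(\theta,t)\mapsto Pq+k,\qquad q=\sum_b\beta_bn_b,\qquad k=\sum_bt_bn_b,\qquad t\in[0,1]^p.$$

Two such pairs satisfy $(q-q')^\top(k-k')=\sum_b\beta_b(t_b+t_b')(1-n_b^\top n_b')\ge0$. If their images coincide, then $(q-q')^\top P(q-q')\le0$, so the pairs are equal. The map is thus injective.

In the orthonormal frame $(\tau,n)$, its Jacobian determinant is

$$\det\big(\tau^\top P\tau\,\operatorname{diag}(\beta_b)+\operatorname{diag}(t_b)\big)\ \ge\ \det(\tau^\top P\tau)\prod_b\beta_b.$$

Fischer's inequality gives $\det(\tau^\top P\tau)\det(n^\top Pn)\ge\det P$. Adding $\pi/2$ to every angle exchanges these two factors. By the arithmetic–geometric mean inequality, the average of $\det(\tau^\top P\tau)$ over $\theta$ is therefore at least $\sqrt{\det P}$. Integrating the Jacobian proves equation 15.

Let $\varphi$ be the standard Gaussian density. At a pair with sum $x$, subadditivity of the square root in equation 4 gives $\mathbb E\sqrt h\le\sqrt m\,(\sqrt\varphi*\sqrt r)(x)$. Young's inequality gives $\|\sqrt\varphi*\sqrt r\|_2\le\|\sqrt\varphi\|_1=(8\pi)^{d/4}$. Averaging over $x\in\Sigma$,

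$$\inf\mathbb E\sqrt h\le\sqrt{m\,(8\pi)^p/|\Sigma|}.$$

Equation 15 finishes the proof. □

*Proof of Corollary 1.* Cover $X$ by the images of finitely many $C^2$ maps $\gamma$ defined on closed balls of $\mathbb R^a$. To a pair $(q,k)=(\gamma(x),k)$, associate $\zeta=D\gamma(x)^\top k$. For two pairs in one chart, Taylor expansion at $x$ and at $x'$ gives a constant $C$ such that

$$(q-q')^\top(k-k')\le(x-x')^\top(\zeta-\zeta')+C\|x-x'\|^2\le\tfrac14\|s-s'\|^2,\qquad s=\zeta+(C+1)x.$$

The points $s$ lie in a bounded subset of $\mathbb R^a$. Partition it into $O(\beta^{a/2})$ cells of diameter at most $\beta^{-1/2}$. By Lemma 1(ii), the tokens of each cell contribute $O(1)$ to any trace at inverse temperature $\beta$.

Conversely, $Y$ contains $k_0+cX$ for some $k_0$ and $c>0$. Choose $\Omega(\beta^{a/2})$ points $x_i\in X$ at mutual distances at least $\beta^{-1/2}$. Use queries $\beta x_i$, keys $k_0+cx_i$ and weights $e^{-c\beta\|x_i\|^2/2}$. Then $1/W_{ii}=\sum_je^{-c\beta\|x_i-x_j\|^2/2}$, which is $O(1)$ by separation. The claim about features follows from Theorems 1(a) and 2(a). □

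### A.6 CONVEXITY CANNOT BE DROPPED

*Proof of Theorem 5.*

*The sets.* Write $[d]=\{1,\dots,d\}$. Fix $\eta\in(0,1/4)$, put $\theta=8^{-1/\eta}$, and let $d$ be large. Set $t=\lceil(6/\theta)\log d\rceil<d$. There is a set $\mathcal E\subset[d]^2$ of density at most $\theta$ that meets every $t\times t$ combinatorial rectangle. Indeed, include each entry independently with probability $\theta/2$. The set is too large with probability at most $1/2$, and misses some rectangle with probability at most $d^{2t}e^{-\theta t^2/2}\le d^{-t}$.

Let $\Gamma$ be the matrix $-\mathbf 1_{\mathcal E}$ with each entry perturbed by at most $1/8$. Choose the perturbation generically, so that every cycle of the complete bipartite graph has a nonzero alternating $\Gamma$-sum. Let $\sigma>0$ be the smallest absolute value of these sums.

Take $\ell=2n$, and then $R$ sufficiently large in terms of $d$, $n$ and $\sigma$. For words $x,y\in[d]^\ell$, define

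$$q(x)=R^{\ell+2}\sum_{i=1}^\ell R^{-i}e_{x_i},\qquad k(y)=\sum_{j=1}^\ell R^{-j}\,\Gamma e_{y_j}.$$

These points form $X$ and $Y$. If the prefixes $x_{<i}$ and $y_{<j}$ are fixed, then for some functions $\alpha$ and $\alpha'$,

$$q(x)^\top k(y)=\alpha(x)+\alpha'(y)+R^{\ell+2-i-j}\big(\Gamma_{x_iy_j}+O(1/R)\big), \tag{16}$$

with an absolute implied constant.

*Capacity is small.* Given an attention matrix, merge tokens with the same key and keep the best query for each. The trace does not decrease, and at most $d^\ell$ tokens remain. Call a token *heavy* if its diagonal entry exceeds $d^{-\ell}$. The other tokens contribute at most one to the trace. For any set of at most $d$ heavy tokens and any permutation $\pi$ of them,

$$\sum_aq_a^\top(k_{\pi(a)}-k_a)=\log\prod_a\frac{W_{a\pi(a)}}{W_{aa}}\le d\,\ell\log d. \tag{17}$$

Fix prefixes of length $i-1<n$ for both words. The next digits $(x_i,y_i)$ of heavy tokens with these prefixes form a bipartite graph. Suppose it contains a cycle. The cycle splits into two matchings whose $\Gamma$-sums differ by at least $\sigma$. Pick one heavy token for each edge of the matching with the smaller sum, and permute their keys according to the other matching. By equation 16, the left side of equation 17 is at least $R^2(\sigma-O(d/R))$. This is impossible for large $R$.

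The graph is thus a forest, with fewer than $2d$ edges. By induction, heavy tokens have at most $(2d)^n$ distinct pairs of length-$n$ prefixes. Two tokens sharing these prefixes have $(q-q')^\top(k-k')\le5$, by equation 16 with $i=j=n+1$. Lemma 1(ii) gives

$$\operatorname{Cap}(X,Y)\le1+e^{5/2}(2d)^n\le N:=14\,(2d)^n.$$

Each set has at most $d^{2n}\le N^2$ points.

*One feature restricts the next digit.* Let a positive map with $m$ features satisfy $1/2\le h\le2$. We may assume $m\le d^\ell$, since otherwise the final bound below is immediate. Assign each pair of words to a feature that contributes at least $\kappa/(2m)$ there. For two pairs assigned to the same feature $fg$,

$$\frac{\kappa(q,k)\,\kappa(q',k')}{4m^2}\le f(q)g(k')\cdot f(q')g(k)\le4\,\kappa(q,k')\,\kappa(q',k).$$

Hence

$$(q-q')^\top(k-k')\le2\log(4d^\ell). \tag{18}$$

Fix a feature and prefixes $x_{<i}$, $y_{<j}$ with $i+j\le\ell+1$. Consider the pairs assigned to it that extend these prefixes and have $(x_i,y_j)\notin\mathcal E$. Let $D$ and $D'$ be the sets of digits $x_i$ and $y_j$ that occur among them. If $D\times D'$ met $\mathcal E$, two of these pairs would have $(x_i,y'_j)\in\mathcal E$, and so

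$$\Gamma_{x_iy_j}+\Gamma_{x_i'y_j'}-\Gamma_{x_iy_j'}-\Gamma_{x_i'y_j}\ge\tfrac12.$$

Equation 16 would give $(q-q')^\top(k-k')\ge R/2-O(1)$, contradicting equation 18. So one of $D$ and $D'$ has fewer than $t$ elements.

*Counting.* Call a pair of words *typical* if it has no chain of at least $\eta\ell$ index pairs $(i,j)$, strictly increasing in both coordinates, with every $(x_i,y_j)\in\mathcal E$. By a union bound over chains, the fraction of atypical pairs is at most $4^\ell\theta^{\eta\ell}=2^{-\ell}\le1/2$.

Reveal a typical pair assigned to a fixed feature as follows. Start at $i=j=1$, and continue while $i+j\le\ell+1$.

- If $(x_i,y_j)\in\mathcal E$, reveal both digits and advance both indices.
- Otherwise, reveal only the digit on the side where the set $D$ or $D'$ is smaller, with ties going to $x$, and advance that index. The side is determined by the prefixes, and the digit has fewer than $t$ possible values.

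The process reveals at least $\ell$ digits in at most $\ell$ steps. Fewer than $\eta\ell$ steps are of the first kind, so at least $(1-2\eta)\ell$ are of the second. There are at most $2^\ell$ sequences of kinds. Allowing $d$ values for every other digit, the feature is assigned at most

$$2^\ell\,d^{2\ell}\,(t/d)^{(1-2\eta)\ell}$$

typical pairs. There are at least $d^{2\ell}/2$ typical pairs, so $m\ge2^{-\ell-1}(d/t)^{(1-2\eta)\ell}$. Therefore

$$\liminf_{n\to\infty}\frac{\log m}{\log N}\ \ge\ \frac{2\big((1-2\eta)\log(d/t)-\log2\big)}{\log(2d)}.$$

The right side tends to $2-4\eta$ as $d\to\infty$. Choose $\eta<\varepsilon/4$, and then $d$ large. □
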